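# The componentwise distance to a multiple eigenvalue and the spectral decomposition of circular interval matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how wide an interval matrix can be before its eigenvalues collide. For circular complex intervals with arbitrary radii and a midpoint of order $n$ with simple eigenvalues, an explicit condition number determines this width within the factor $312n$. The linear order cannot be improved for this condition number. If the perturbation is measured by the sum of its relative row sizes, a related formula is accurate within an absolute constant. We obtain a polynomial-time algorithm that encloses all eigenvalues in disjoint discs, and all spectral projectors, whenever the circular matrix with radii enlarged $10^4n$ times has only simple eigenvalues. No method returning disjoint discs can reduce this factor below $n/\pi$. We also give an analogue of the Alam–Bora theorem for clusters of eigenvalues. If only real perturbations are admitted, no polynomial enlargement factor gives such a guarantee, unless P = NP.

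## 1. Introduction

A spectral decomposition of an interval matrix encloses the decompositions of all its realizations. Hartman, Hladík and Říha [1] computed it and applied it to matrix powers. Their method for general matrices assumes that the Bauer–Fike discs are disjoint, and it has to invert an interval matrix of eigenvectors. Either step can fail, and a failure does not tell whether the data or the method are to blame. We look for a method whose failure proves that the problem is nearly ill-posed. This requires a componentwise solution of Wilkinson's problem: how far is a matrix from one with a multiple eigenvalue?

In the spectral norm, an ill-conditioned eigenvalue implies a nearby multiple eigenvalue [2, 3, 4]. Alam and Bora [5] showed that the distance is exactly the level at which components of the pseudospectrum merge; see also [6]. For componentwise perturbations, the corresponding theory concerns singularity. Rump [7, 8] proved that a Perron root determines the componentwise distance to a singular matrix within a factor $O(n)$; see [9] for recent work on the constant.

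For eigenvalues, there are componentwise inclusion sets [10], verification methods [11, 12], and local methods giving upper bounds on structured distances to defectivity [13]. We are not aware of an earlier polynomial-factor estimate of the distance to a multiple eigenvalue for arbitrary radii. Rump's theorem does not supply one. It locates the eigenvalue sets, but two such sets may overlap although no realization has a multiple eigenvalue.

In this paper, we prove such an estimate for circular complex intervals (Theorem 1) and turn it into an algorithm (Theorem 2). Section 3 treats clusters and real intervals. We begin with notation.

### 1.1. Interval notation

Let $n\ge2$, let $A\in\mathbb C^{n\times n}$ be a midpoint matrix and let $\Delta\ge0$ be a radius matrix. Absolute values and inequalities are entrywise. We put
$$
\boldsymbol A_t=\{A+E;\ E\in\mathbb C^{n\times n},\ |E|\le t\Delta\},\qquad \boldsymbol A=\boldsymbol A_1 .
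$$
For real $A$, the real members of $\boldsymbol A_t$ form the usual interval matrix $\boldsymbol A_t^{\mathbb R}$, so every enclosure for $\boldsymbol A$ is valid for $\boldsymbol A^{\mathbb R}$. We write $\langle c,r\rangle$ for a closed disc, $\sigma$ for the spectrum and $\rho$ for the spectral radius. We use the conventions $1/0=\inf\emptyset=\infty$.

The relative size of row $a$ of $E$, and the sum of these sizes, are
$$
\|E\|_a=\inf\{t\ge0;\ |E_{a*}|\le t\Delta_{a*}\},\qquad \|E\|_\Sigma=\sum_{a=1}^n\|E\|_a .
$$
They define two distances,
$$
w=\inf_E\max_a\|E\|_a,\qquad w_\Sigma=\inf_E\|E\|_\Sigma,
$$
where $E$ runs over the complex matrices for which $A+E$ has a multiple eigenvalue. Clearly $w\le w_\Sigma\le nw$. If $\Delta>0$, then $w$ is also the threshold beyond which $\boldsymbol A_t$ contains a nondiagonalizable matrix, since every matrix with a multiple eigenvalue is a limit of nondiagonalizable ones.

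For a nonnegative square matrix $P$, let
$$
\Gamma(P)=\max\ \frac1k\big(P_{a_1a_2}P_{a_2a_3}\cdots P_{a_ka_1}\big)^{1/k},
$$
where the maximum is over all $k\ge1$ and all cycles of distinct indices. Allowing repeated indices does not change the maximum, because a closed walk splits into cycles. Hence the max-times powers of $P$ determine $\Gamma(P)$ in polynomial time.

Finally, for $z\notin\sigma(A)$ we put
$$
G(z)=(zI-A)^{-1},\qquad P(z)=\Delta|G(z)| .
$$

## 2. Spectral decomposition of an interval matrix

We state the problem of [1] in terms of spectral projectors, which avoids the inversion of an eigenvector matrix.

> *Find pairwise disjoint discs $\boldsymbol\lambda_1,\dots,\boldsymbol\lambda_n$ and interval matrices $\boldsymbol\Pi_1,\dots,\boldsymbol\Pi_n$ such that each $B\in\boldsymbol A$ has one eigenvalue in every $\boldsymbol\lambda_i$, with spectral projector in $\boldsymbol\Pi_i$.*

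Such a decomposition gives $B^k\in\sum_i\boldsymbol\lambda_i^k\boldsymbol\Pi_i$ for all $B\in\boldsymbol A$ and $k\geq1$.

When $A$ has simple eigenvalues $\lambda_1,\dots,\lambda_n$, we denote their gaps by $g_i=\min_{j\ne i}|\lambda_i-\lambda_j|$. Let $\mathcal C$ be the union of the circles $|z-\lambda_i|=g_i/2$. The open discs bounded by these circles are pairwise disjoint and do not meet $\mathcal C$. Define
$$
\kappa=\max_{z\in\mathcal C}\rho(P(z)),\qquad \gamma=\max_{z\in\mathcal C}\Gamma(P(z)).
$$
If the eigenvalues stay simple on the segment from $A$ to $B$, then $\lambda_i(B)$ denotes the continuation of $\lambda_i$ along it.

**Theorem 1.** *If $A$ has simple eigenvalues, then for every $\Delta\ge0$*
$$
\frac1\kappa\le w\le\frac{312\,n}{\kappa},\qquad\qquad \frac1{12\gamma}\le w_\Sigma\le\frac{26}{\gamma}.
$$

**Theorem 2.** *There is a deterministic polynomial-time algorithm which, given $A$, $\Delta$ and $\varepsilon>0$ with rational real and imaginary parts, returns a spectral decomposition of $\boldsymbol A$ or reports failure. Put $T=10^4n$. If all matrices in $\boldsymbol A_T$ have simple eigenvalues, then the algorithm does not fail, and*
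$$
\boldsymbol\lambda_i\subseteq\langle\lambda_i,\max\{\varepsilon,R_i\}\rangle,\qquad\text{where } R_i=\max_{B\in\boldsymbol A_T}|\lambda_i(B)-\lambda_i| .
$$

**Example 3.** Let $A=\Delta$ be the cyclic shift matrix. The characteristic polynomial of a realization is $z^n-\prod_a(1+E_{a,a+1})$, with indices modulo $n$, so $w=1$. On the other hand, the realizations $(1+\zeta)A$ with $|\zeta|\le t$ show that the eigenvalue set of $\boldsymbol A_t$ contains all discs $\langle\lambda_i,t\rangle$. Their union is connected for $t=\sin(\pi/n)$, so no disjoint enclosures exist at this radius, and $\kappa\ge1/\sin(\pi/n)>n/\pi$. Thus neither $312n$ nor $10^4n$ can be replaced by a factor below $n/\pi$.

**Example 4.** The usual quantities do not estimate $w$. For $A=\left(\begin{smallmatrix}0&K\\0&1\end{smallmatrix}\right)$ and $\Delta=A/K$ with $K>0$, we have $w=K$. Yet the Bauer–Fike discs of [1] have radius at least $1$ and overlap for every $K$. For $A=\operatorname{diag}(0,1)$ and $\Delta=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, both first-order eigenvalue condition numbers vanish, but $w=1/2$.

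Comparing $\kappa$ with the eigenvalue sets, and these sets with $w$, would lose a factor depending on $n$ at each step. We therefore work with $\|\cdot\|_\Sigma$, where every step costs an absolute constant, and lose the factor $n$ only once.

### 2.1. A cycle bound for the spectral radius

For zero-one matrices with constant row sums and equal weights $x_a$, the next inequality is, up to the constant, the Chvátal–Szemerédi bound on the length of a shortest directed cycle [14]. We need it for arbitrary weights.

**Theorem 5.** *For every nonnegative square matrix $P$ and every vector $x\ge0$,*
$$
\rho(\operatorname{diag}(x)P)\le12\,\Gamma(P)\sum_a x_a .
$$
*In particular, $\rho(P)\le12n\,\Gamma(P)$ if $P$ has order $n$.*

*Proof.* The left-hand side equals $\varrho=\rho(P\operatorname{diag}(x))$, and we may suppose it is positive. Pass to an irreducible diagonal block of $P\operatorname{diag}(x)$ with the same spectral radius. On this block $x>0$. A diagonal similarity by the Perron vector preserves all cycle products. After this similarity and rescaling, we have
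$$
\sum_a x_a=1,\qquad \Gamma(P)=1,\qquad \sum_bP_{ab}x_b=\varrho\quad\text{for all }a .
$$
Suppose that $\varrho>12$, and replace by zero every entry of $P$ not exceeding $2$. Originally $P_{aa}\le1$ and $P_{ab}P_{ba}\le4$. The new matrix therefore satisfies
$$
\Gamma(P)\le1,\qquad \sum_bP_{ab}x_b\ge10,\qquad P_{ab}P_{ba}=0\quad\text{for all }a,b. \tag{1}
$$

Let $\xi_a$ be independent exponential random variables with rates $x_a$, and put
$$
\eta_a=\min_{b:\,P_{ab}>0}\frac{\xi_b}{P_{ab}},\qquad S=\sum_a x_a\eta_a .
$$
The variable $\eta_a$ does not depend on $\xi_a$, and it is exponential with rate $\sum_bP_{ab}x_b$. Hence $\mathbb ES\le1/10$.

For $u>0$, let $Y_a(u)=\max\{0,\ln(u\eta_a/\xi_a)\}$. Denote by $\mathbb E_a$ the expectation over $\xi_a$ alone. The density of $\xi_a$ is at most $x_a$, and $\int_0^s\ln^m(s/\xi)\,d\xi=m!\,s$. Thus
$$
\mathbb E_aY_a(u)\le ux_a\eta_a,\qquad \mathbb E_aY_a(u)^2\le2ux_a\eta_a .
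$$
The variables $D_a=Y_a(u)-\mathbb E_aY_a(u)$ are pairwise orthogonal. Indeed, for $a\ne b$ we may assume by (1) that $P_{ba}=0$. Then $D_b$ does not depend on $\xi_a$, while $\mathbb E_aD_a=0$. Consequently, $Z_u=\sum_aD_a$ satisfies
$$
\mathbb EZ_u^2\le u/5,\qquad \sum_aY_a(u)\le uS+Z_u. \tag{2}
$$

Now map every $a$ to an index $b$ attaining the minimum in $\eta_a$. This map has a cycle, whose length $k$ is at least $3$ by (1). The product of $\eta_a/\xi_a$ over the cycle is the reciprocal of the corresponding cycle product of $P$, so it is at least $k^{-k}$. Therefore $\sum_aY_a(u)\ge k\ln(u/k)$ for all $u$.

Take $u=2^j\in[2k,4k)$. Then $j\ge3$, and $(k/u)\ln(u/k)\ge\frac12\ln2$ by concavity of $v\ln(1/v)$ on $[\frac14,\frac12]$. By (2), almost surely
$$
\tfrac12\ln2\le S+\Big(\sum_{j\ge3}4^{-j}Z_{2^j}^2\Big)^{1/2}.
$$
Taking expectations gives $0.34<\frac12\ln2\le\frac1{10}+\frac1{\sqrt{20}}<0.33$, a contradiction. ∎

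### 2.2. The distance to a prescribed eigenvalue

Cycle bounds of the following kind are due to Rump [7, 8]. We include a proof with the constant we use. For a function $f$ on a circle, let $\mathcal M(f)$ be the geometric mean of $|f|$, that is, the exponential of the average of $\ln|f|$. If $f$ is holomorphic on the closed disc with center $z_0$, then Jensen's formula gives $\mathcal M(f)\ge|f(z_0)|$, with equality when $f$ has no zeros there.

**Proposition 6.** *Let $M\in\mathbb C^{k\times k}$. If $I-XM$ is nonsingular for all complex diagonal $X$ with $|X|\le I$, then $|M_{12}M_{23}\cdots M_{k1}|<2^{k-1}$.*

*Proof.* The assumption implies $|M_{kk}|<1$, which settles $k=1$. For $k\ge2$ and $|\zeta|\le1$, put
$$
M'_{ab}(\zeta)=M_{ab}+\frac{\zeta M_{ak}M_{kb}}{1-\zeta M_{kk}},\qquad a,b<k .
$$
For $X=\operatorname{diag}(X',\zeta)$ we have $\det(I-XM)=(1-\zeta M_{kk})\det(I-X'M'(\zeta))$. Hence $M'(\zeta)$ satisfies the assumption as well.

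On the unit circle, $\mathcal M(M'_{a,a+1})\ge|M_{a,a+1}|$ for $a\le k-2$. With $\alpha=M_{k-1,1}$ and $\beta=M_{k-1,k}M_{k1}$, Jensen's formula also gives
$$
\mathcal M(M'_{k-1,1})=\max\{|\alpha|,|\beta-\alpha M_{kk}|\}\ge|\beta|/2 .
$$
Since $\mathcal M$ is multiplicative, for some $\zeta$ the modulus of the cycle product of $M'(\zeta)$ is at least half that of $M$. Induction finishes the proof. ∎

For $z\notin\sigma(A)$, let $d(z)=\inf\{\|E\|_\Sigma;\ z\in\sigma(A+E)\}$. The infimum is attained when finite.

**Theorem 7.** *We have*
$$
\frac1{12\,\Gamma(P(z))}\le d(z)\le\frac2{\Gamma(P(z))}\le\frac{24n}{\rho(P(z))}.
$$

*Proof.* We omit the argument $z$. The number $z$ is an eigenvalue of $A+E$ exactly when $I-EG$ is singular. In that case Theorem 5, with $x_a=\|E\|_a$, yields
$$
1\le\rho(|E||G|)\le\rho(\operatorname{diag}(x)P)\le12\,\Gamma(P)\|E\|_\Sigma .
$$

Conversely, let $\Gamma(P)>0$ be attained by the cycle $a_1,\dots,a_k$, and put $a_{k+1}=a_1$. Choose $F$ with $|F_{a_l*}|=\Delta_{a_l*}$ and with phases such that $(FG)_{a_la_{l+1}}=P_{a_la_{l+1}}$. Set its other rows to zero, and put $c=2/(k\Gamma(P))$. The principal submatrix of $cFG$ on the cycle has cycle product $2^k$. By Proposition 6, $I-cXFG$ is singular for some diagonal $X$ with $|X|\le I$. The matrix $E=cXF$ has $\|E\|_\Sigma\le kc=2/\Gamma(P)$.

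The last inequality follows from Theorem 5. ∎

Rump's theorem bounds the *largest* row size of a perturbation to singularity by $O(n)/\rho(P)$. Theorem 7 gives the same order for the *sum* of all row sizes.

### 2.3. Enclosing the eigenvalues

We now show that an eigenvalue cannot travel a fixed fraction of its gap unless a collision is near. We use Koebe's theorem: the image of an injective holomorphic function $\phi$ on $|\zeta|<r$ contains the open disc of radius $r|\phi'(0)|/4$ about $\phi(0)$. Its use for roots of polynomials goes back to Smale [15], and differential inequalities for distances to ill-posedness were developed by Demmel [4].

**Proposition 8.** *Let $A$ have simple eigenvalues, and let $s=\|E\|_\Sigma<T\le w_\Sigma$ with $T$ finite. Then*
$$
|\lambda_i(A+E)-\lambda_i|\le\frac{g_i}2\big((1-s/T)^{-8}-1\big).
$$
*The right-hand side is smaller than $g_i/2$ if $s\le T/13$, and smaller than $g_i/8$ if $s\le T/37$.*

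*Proof.* Fix $\tau\in[0,1]$, and put $B=A+\tau E$ and $\mu_j(\tau)=\lambda_j(B)$. Let $F$ have one nonzero row and $\|F\|_\Sigma=1$. For $|\zeta|<T-\tau s$, the eigenvalues of $B+\zeta F$ are simple. They therefore form holomorphic branches $\phi_j(\zeta)$ with $\phi_j(0)=\mu_j(\tau)$.

The determinant of $zI-B-\zeta F$ is affine in $\zeta$. So a number that is an eigenvalue for two values of $\zeta$ is an eigenvalue for all of them. By simplicity, one branch is then identically equal to this number and no other branch attains it. It follows that a nonconstant $\phi_i$ is injective and omits $\mu_j(\tau)$ for all $j\ne i$. By Koebe's theorem,
$$
|\phi_i'(0)|\le\frac{4|\mu_i-\mu_j|}{T-\tau s},\qquad j\ne i,
$$
and this holds trivially for a constant branch.

The derivative of a simple eigenvalue is linear in the direction of perturbation. Summing over the rows of $E$, we obtain
$$
|\mu_i'(\tau)|\le\frac{4s\,|\mu_i(\tau)-\mu_j(\tau)|}{T-\tau s},\qquad j\ne i. \tag{3}
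$$
Choose $j$ with $|\lambda_i-\lambda_j|=g_i$. Inequality (3), applied to both $\mu_i$ and $\mu_j$, gives $|\mu_i(\tau)-\mu_j(\tau)|\le g_i(1-\tau s/T)^{-8}$. Substitute this into (3) and integrate over $[0,1]$. The final assertions follow from $(13/12)^8<2$ and $(37/36)^8<5/4$. ∎

*Proof of Theorem 1.* Suppose that $|E|\le t\Delta$ with $t\kappa<1$, or that $\|E\|_\Sigma<1/(12\gamma)$. Then no matrix $A+\tau E$, $\tau\in[0,1]$, has an eigenvalue on $\mathcal C$. In the first case this holds because $\rho(EG(z))<1$, and in the second by Theorem 7. Each of the $n$ circles thus keeps one eigenvalue inside, which proves both lower bounds.

Let $0<T\le w_\Sigma$ be finite and let $z\in\mathcal C$. Proposition 8 gives $d(z)>T/13$, so $T<26/\Gamma(P(z))$ by Theorem 7. Hence $w_\Sigma\le26/\gamma$. Since $w\le w_\Sigma$ and $\kappa\le12n\gamma$, we get $w\le312n/\kappa$. ∎

### 2.4. Enclosing the spectral projectors

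To obtain a finite algorithm, we bound the resolvent on small discs. Let $\operatorname{dist}(z_0,\sigma(A))\ge2h>0$ and write
$$
p(z)=\det(zI-A),\qquad \operatorname{adj}(zI-A)=\sum_{k<n}N_k(z-z_0)^k,\qquad H_0=\frac2{|p(z_0)|}\sum_{k<n}|N_k|\Big(\frac hn\Big)^k .
$$
We call any $H$ with $H_0\le H\le2H_0$ a *majorant* at $(z_0,h)$. For rational data, a rational majorant is obtained by replacing the modulus with $|\mathrm{Re}|+|\mathrm{Im}|$ in the numerator and with $\max\{|\mathrm{Re}|,|\mathrm{Im}|\}$ in the denominator.

**Proposition 9.** *A majorant satisfies $|G(z)|\le H$ on $\langle z_0,h/n\rangle$. Moreover, $\Gamma(\Delta H)\le11\,\Gamma(P(z))$ for some $z$ with $|z-z_0|=h$.*

*Proof.* On the small disc, $|p(z)|\ge(1-\frac1{2n})^n|p(z_0)|\ge\frac12|p(z_0)|$. This gives the first claim.

Take geometric means on the circle $|z-z_0|=h$. A polynomial $f=\sum_kf_k(z-z_0)^k$ of degree at most $n$ satisfies Mahler's inequality $|f_k|h^k\le\binom nk\mathcal M(f)$; see [16]. Hence $\sum_k|f_k|(h/n)^k\le e\,\mathcal M(f)$. As $\mathcal M(p)=|p(z_0)|$, we get $H_{cb}\le4e\,\mathcal M(G_{cb})$.

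The geometric mean is superadditive on nonnegative functions, so $(\Delta H)_{ab}\le4e\,\mathcal M(P_{ab})$. Multiply these inequalities along a cycle attaining $\Gamma(\Delta H)$. The geometric mean of the cycle product of $P(z)$ is at most its maximum, and $4e<11$. ∎

**The test $(i,r)$.** Let $0<r\le g_i/3$ and $h=r/3$. Cover the circle $|z-\lambda_i|=r$ by $O(n)$ discs $\langle z_l,h/n\rangle$ with rational centers, each meeting the circle. Then $\operatorname{dist}(z_l,\sigma(A))\ge2h$, so we can compute majorants $H_l$ at $(z_l,h)$. The test passes if $\rho(\Delta H_l)<1$ for all $l$. In that case put, entrywise,
$$
W(i,r)=r\max_l\ H_l\Delta H_l(I-\Delta H_l)^{-1}.
$$

**Algorithm 1** (Spectral decomposition). If $A$ has a multiple eigenvalue, report failure. Otherwise, for $i=1,\dots,n$:

1. Choose a rational $r\in[g_i/4,g_i/3]$. If the test $(i,r)$ does not pass, report failure.
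2. While $r>\varepsilon/2$ and the test $(i,r/2)$ passes, halve $r$.
3. Output $\boldsymbol\lambda_i=\langle c_i,9r/8\rangle$, where $c_i$ is rational and $|c_i-\lambda_i|\le r/8$.
4. Output $\boldsymbol\Pi_i$ with midpoint $\operatorname{adj}(\lambda_iI-A)/p'(\lambda_i)$ and radius $W(i,r)$, rounded outwards to accuracy $\varepsilon$.

*Proof of Theorem 2.* *Correctness.* Suppose that the test $(i,r)$ passes. For $|E|\le\Delta$ and $z\in\langle z_l,h/n\rangle$, the series $G(z)\sum_m(EG(z))^m$ converges to $(zI-A-E)^{-1}$, and
$$
|(zI-A-E)^{-1}-G(z)|\le H_l\Delta H_l(I-\Delta H_l)^{-1}.
$$
So no realization has an eigenvalue on the circle, and by continuity each has exactly one inside. Integrating the resolvent over the circle shows that its projector differs from that of $A$ by at most $W(i,r)$. The output discs are disjoint because $\boldsymbol\lambda_i\subseteq\langle\lambda_i,5r/4\rangle$ and $5r/4<g_i/2$.

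*Running time.* The roots of $p$ can be approximated in time polynomial in the input length and the number of required digits [17]. By the standard root bounds, $|\log g_i|$ is polynomially bounded, and hence so is the number of tests. Each test uses rational linear algebra, since a nonnegative $Q$ has $\rho(Q)<1$ exactly when $I-Q$ has a nonnegative inverse.

*Success.* Here we use only $w_\Sigma\ge T$. Suppose that a test $(i,r)$ does not pass. By Theorem 5 and Proposition 9, there are $l$ and $z$ with $|z-z_l|=h$ such that
$$
1\le\rho(\Delta H_l)\le132n\,\Gamma(P(z)).
$$
By Theorem 7, $z\in\sigma(A+E)$ for some $E$ with $\|E\|_\Sigma\le264n\le T/37$. Since $h+h/n\le r/2$, we have
$$
r/2\le|z-\lambda_i|\le g_i/2,\qquad\text{and hence}\qquad|z-\lambda_j|\ge g_j/2\quad(j\ne i). \tag{4}
$$
Proposition 8 now shows that $z=\lambda_i(A+E)$ and $r/2<g_i/8$. This cannot happen in step 1, so the algorithm does not fail.

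*Tightness.* For the same $E$, apply the Schwarz lemma to $\zeta\mapsto\lambda_i(A+\zeta E)-\lambda_i$ on $|\zeta|\le37$. It gives $r/2\le R_i/37$ for every radius $r$ at which the test does not pass. The final radius is therefore at most $\max\{\varepsilon/2,\,4R_i/37\}$, and the asserted inclusion follows. ∎

**Observation 10.** *For rational data and $A$ with simple eigenvalues, $w_\Sigma$ can be approximated in polynomial time within the factor $10^4$, and hence $w$ within the factor $10^4n$.*

*Proof.* Let $\hat\gamma$ be the largest $\Gamma(\Delta H_l)$ over the $n$ tests of step 1. As in Theorem 1, no eigenvalue crosses the tested circles while $\|E\|_\Sigma<1/(12\hat\gamma)$. Conversely, Proposition 9 and Theorem 7 give a point $z$ satisfying (4) with $d(z)\le22/\hat\gamma$. As $r\ge g_i/4$, Proposition 8 yields $w_\Sigma\le37d(z)$. Thus $1/(12\hat\gamma)\le w_\Sigma\le814/\hat\gamma$. ∎

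## 3. Clusters of eigenvalues and real interval matrices

### 3.1. Clusters of eigenvalues

Let $A$ now be arbitrary, and split $\sigma(A)$ into disjoint nonempty sets $\sigma_1,\sigma_2$. The splitting *persists* on $\boldsymbol A_t$ if
$$
\det(zI-B)=p_1(z,B)\,p_2(z,B),\qquad B\in\boldsymbol A_t,
$$
where the monic polynomials $p_1,p_2$ depend continuously on $B$, never have a common root, and have root sets $\sigma_1,\sigma_2$ at $B=A$. Let $w_{12}$ be the supremum of such $t$.

A subset of $\mathbb C$ *separates* if none of its components meets both $\sigma_1$ and $\sigma_2$. Consider the exact eigenvalue set and its standard enclosure,
$$
\Lambda_t=\bigcup_{B\in\boldsymbol A_t}\sigma(B)\ \subseteq\ \Omega_t=\sigma(A)\cup\{z\notin\sigma(A);\ t\rho(P(z))\ge1\}.
$$
Let $s_{12}$ and $b_{12}$ be the suprema of those $t$ for which $\Lambda_t$ and $\Omega_t$, respectively, separate. The numbers $w_{12}$ and $s_{12}$ are componentwise versions of the two dissociations of Demmel [18]. Example 3 shows that they differ in general, so the equality of Alam and Bora does not carry over. The following bounds replace it.

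**Theorem 11.** *For every $A$, every $\Delta\ge0$ and every splitting, we have $b_{12}\le s_{12}\le w_{12}$ and*
$$
w_{12}\le\frac{s_{12}}{\sin(\pi/(2n))},\qquad w_{12}\le48n\,b_{12}.
$$

In Example 3, $w_{12}\ge s_{12}/\sin(\pi/n)$, so the first upper bound is optimal within a factor of two. The proof joins two realizations while keeping a common eigenvalue fixed.

**Proposition 12.** *Let $z$ be an eigenvalue of both $A+E$ and $A+F$, and let $T>0$. Suppose that $t_a=\max\{\|E\|_a,\|F\|_a\}\le T$ for all $a$ and that $\sum_a\arcsin(t_a/T)\le\pi/2$. Then the two matrices are joined by a path in $\boldsymbol A_T$ along which $z$ remains an eigenvalue.*

*Proof.* Let $x,y$ be the respective eigenvectors. If they are linearly dependent, take the segment. Otherwise, put $\alpha=(F-E)x$ and $\beta=(F-E)y$.

Choose $\omega$ with $|\omega|=1$ such that, whenever $\alpha_a\beta_a\ne0$, the angle between $\omega\beta_a$ and $-\alpha_a$ is at least $2\arcsin(t_a/T)$. This is possible, because the excluded open arcs have total length at most $2\pi$ and cannot cover the circle. If the angle between complex numbers $u$ and $-v$ is $\psi$, then $|u+v|\ge(|u|+|v|)\sin(\psi/2)$. Thus, for these indices,
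$$
\theta_a(\tau)=\frac{\tau\omega\beta_a}{(1-\tau)\alpha_a+\tau\omega\beta_a},\qquad\tau\in[0,1],
$$
is continuous and satisfies $|1-\theta_a|+|\theta_a|\le T/t_a$. For the other indices, put $\theta_a\equiv1$ if $\alpha_a=0$ and $\theta_a\equiv0$ otherwise.

The matrix $B(\tau)=A+E+\operatorname{diag}(\theta(\tau))(F-E)$ then lies in $\boldsymbol A_T$. Row $a$ of $(B(\tau)-zI)\big((1-\tau)x+\tau\omega y\big)$ equals
$$
-\tau\omega\beta_a+\theta_a(\tau)\big((1-\tau)\alpha_a+\tau\omega\beta_a\big)=0,
$$
so $z\in\sigma(B(\tau))$. Finally, $A+E$ and $B(0)$ share the eigenpair $(z,x)$, while $B(1)$ and $A+F$ share $(z,y)$. Two segments complete the path. ∎

*Proof of Theorem 11.* The inequality $b_{12}\le s_{12}$ is clear. By continuity of eigenvalues, every component of the compact set $\Lambda_t$ meets $\sigma(A)$. If $\Lambda_t$ separates, grouping its finitely many components gives the required factorization. Hence $s_{12}\le w_{12}$.

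Let the splitting persist on $\boldsymbol A_T$ with $T>0$, and let $\mathcal E$ be either of the compact sets
$$
\{E;\ |E|\le T\sin(\pi/(2n))\,\Delta\},\qquad\{E;\ \|E\|_\Sigma\le T/2\}.
$$
Any two members of $\mathcal E$ satisfy the size conditions of Proposition 12. For the second set, use $\arcsin v\le\pi v/2$.

Let $U_j$ be the compact set of all roots of $p_j(\cdot,A+E)$ with $E\in\mathcal E$. If $z\in U_1\cap U_2$, then the path from Proposition 12 splits into two nonempty disjoint closed parts, according to which factor vanishes at $z$. This is impossible. So $U_1$ and $U_2$ are disjoint, and every subset of $U_1\cup U_2$ separates. For the first choice of $\mathcal E$, this union is $\Lambda_{T\sin(\pi/(2n))}$. For the second, it contains $\Omega_{T/(48n)}$ by Theorem 7. ∎

### 3.2. General real interval matrices

When Algorithm 1 fails on real data, the nearby matrix with a multiple eigenvalue may be complex. We show that this is unavoidable unless P = NP. The use of unimodular variables follows the hardness proofs for structured singular values [19, 20].

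**Theorem 13.** *Given real rational $A$ and $\Delta\ge0$, and an integer $R\ge1$ in binary, it is NP-hard to distinguish between the following cases:*

1. *$\boldsymbol A^{\mathbb R}_1$ contains a nondiagonalizable matrix;*
2. *all matrices in $\boldsymbol A^{\mathbb R}_R$ have simple eigenvalues.*

*This holds even for $R=2^{n^c}$, with any fixed positive integer $c$.*

*Proof.* We reduce from Partition, which asks whether $\sum_{j=1}^q\pm a_j=0$ for some choice of signs. Put $m=2q+1$. Let $L\subseteq\mathbb C^m$ consist of the vectors $(v_0,v_1,\dots,v_q,v_1',\dots,v_q')$ with
$$
5v_j'=3v_0+4v_j\quad(j=1,\dots,q),\qquad\sum_{j=1}^qa_jv_j=0 .
$$
Call a vector unimodular if all its entries have modulus one. A unimodular vector in $L$ has $v_j=\pm\mathrm iv_0$, so it solves Partition. Conversely, a solution gives such a vector with $v_0=1$ and all real parts nonnegative. The orthogonal projector $Q$ onto $L$ is real and rational. By the Cauchy–Schwarz inequality, unimodular vectors $u,v$ satisfy
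$$
u^TQv=m\iff v\in L\ \text{ and }\ u=\bar v. \tag{5}
$$

Put $c_j=j/(2mR)$ for $j=0,\dots,2m$, and $\delta=c_1/(300m)$. Let $C'=\operatorname{diag}(c_1,\dots,c_m)$, $C''=\operatorname{diag}(c_{m+1},\dots,c_{2m})$, and let $\mathbb 1$ be the vector of ones. Define a real matrix $K$, acting on $y=(y_0,y',y'')\in\mathbb C^{1+m+m}$, by
$$
\begin{aligned}
(Ky)'&=\delta y_0\mathbb 1,\\
(Ky)''&=\delta Q\big(2C'y'-(Ky)'\big),\\
(Ky)_0&=\delta\,\mathbb 1^T\big(2C''y''-(Ky)''\big)-\delta^3my_0 .
\end{aligned}
$$
The three lines have norms at most $\delta m$, $3\delta m$ and $6\delta m$ as linear maps, so $\|K\|_2\le c_1/30$. Consider
$$
B(x)=\begin{pmatrix}0&I\\K-I-\operatorname{diag}(c_0,\dots,c_{2m})&\operatorname{diag}(x)\end{pmatrix},
$$
where $x_j$ is a real interval entry with midpoint $0$ and radius $c_j$. Its eigenvectors are $(y,zy)$, where
$$
(z^2-x_jz+1+c_j)\,y_j=(Ky)_j,\qquad j=0,\dots,2m. \tag{6}
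$$

We first show that $B(x)$ has simple eigenvalues whenever $|x_j|\le Rc_j\le1$ for all $j$. With $K$ replaced by zero, the matrix is a permuted direct sum of $2\times2$ blocks. Block $j$ has conjugate eigenvalues $\mu_j,\bar\mu_j$ with $|\mu_j|=\sqrt{1+c_j}\le\sqrt2$ and $|\operatorname{Im}\mu_j|\ge\sqrt3/2$. All these eigenvalues are more than $c_1/3$ apart. The eigenvector matrix of each block has norm at most $\sqrt6$, and its inverse has norm at most $\sqrt2$. The Bauer–Fike discs for the perturbation $K$ thus have radius at most $\sqrt{12}\,c_1/30<c_1/6$. They are disjoint, so each contains one eigenvalue.

Next put $z=\mathrm i$ in (6). For $j\ge1$ we get
$$
2c_jy_j-(Ky)_j=\omega_j(Ky)_j,\qquad\text{where }\omega_j=\frac{c_j+\mathrm ix_j}{c_j-\mathrm ix_j}.
$$
Write $v=(\omega_1,\dots,\omega_m)^T$ and $u=(\omega_{m+1},\dots,\omega_{2m})^T$. These equations determine $y$ linearly from $y_0$, and the equation for $j=0$ becomes $\delta^3y_0(u^TQv-m)=0$. So $\mathrm i\in\sigma(B(x))$ exactly when $u^TQv=m$. The numbers $\omega_j$ are always unimodular, and for $|x_j|\le c_j$ they fill the right half of the unit circle.

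Finally, append two coordinates carrying the diagonal block $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$, and put a $1$ in the last row, in the column of $y_0$. This adds the eigenvalues $\pm\mathrm i$ and the equation $(z^2+1)y_*=y_0$.

If Partition has no solution, then $\pm\mathrm i\notin\sigma(B(x))$ by (5), and case 2 holds. If it has a solution, then $\mathrm i$ is a double eigenvalue for some $x$ with $|x_j|\le c_j$. The new equation forces $y_0=0$ and hence $y=0$. The eigenspace is therefore one-dimensional, and case 1 holds.

The order $n=4m+4$ does not depend on $R$, and the construction is polynomial in the input length and $\log R$. ∎

### 3.3. Real interval matrices with real eigenvalues

If the midpoint has real spectrum, a failure of Algorithm 1 does have a real witness, namely an eigenvalue that moves by more than a quarter of its gap.

**Proposition 14.** *There is an absolute constant $c>0$ with the following property. Let $A$ be real with simple real eigenvalues, and let all eigenvalues of all matrices in $\boldsymbol A_T^{\mathbb R}$ lie in $\bigcup_i\langle\lambda_i,g_i/4\rangle$. Then $w_\Sigma\ge cT$. In particular, Algorithm 1 succeeds if $T\ge10^4n/c$.*

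*Proof.* Let $B\in\boldsymbol A_T^{\mathbb R}$ agree with $A$ in row $a$, and let $F$ be real, supported in that row, with $\|F\|_a\le T$. Write
$$
\det(zI-B-\tau F)=\det(zI-B)\,(1-\tau f(z)).
$$
On the annulus $g_i/4<|z-\lambda_i|<3g_i/4$, this is nonzero for all $\tau\in[-1,1]$. So $f$ omits the real numbers of modulus at least one there. Consequently, $\psi=\arg\frac{1+f}{1-f}$ is harmonic with values in $(-\pi,\pi)$, and it vanishes at the real point $\lambda_i+g_i/2$. Harnack's inequality for $\pi\pm\psi$ keeps $\psi$ uniformly away from $\pm\pi$ on the middle circle. Hence $|1-f|\le K_0$ on $\mathcal C$, with an absolute constant $K_0\geq1$.

Fix $z\in\mathcal C$. Adding one row at a time gives $|\det(I-EG(z))|\le K_0^{|J|}$ for every real $E$ with $|E|\le T\Delta$ supported in a set $J$ of rows. Multiply these rows by independent signs, multiply the determinant by the product of the signs, and average. This gives the same bound for the principal minor $\det(EG(z))_{JJ}$.

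The minor is multilinear in the rows of $E$. Splitting the rows into real and imaginary parts, we see that for complex $E$ its modulus is at most $\prod_{a\in J}(2K_0\|E\|_a/T)$. Summing over nonempty $J$ gives
$$
|\det(I-EG(z))-1|\le\exp(2K_0\|E\|_\Sigma/T)-1 .
$$
Thus no eigenvalue reaches $\mathcal C$ while $\|E\|_\Sigma<cT$, where $c=\ln2/(2K_0)$, and so $w_\Sigma\ge cT$. The success part of Theorem 2 used only $w_\Sigma\ge10^4n$. ∎

### 3.4. Discussion of the results

The loss in Theorems 1 and 2 depends on the dimension alone. It is unaffected by the condition number of the eigenvectors, by scaling, and by zeros in the radius matrix. For the Bauer–Fike assumption of [1], the loss is unbounded already for $n=2$. Our constants are worst-case bounds and have not been optimized. The tightness guarantee concerns the eigenvalue discs; for the projectors we prove only that the enclosures are valid.

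Theorem 5 also has a use outside interval computation. The maximum of $\rho(\operatorname{diag}(x)P)$ over probability vectors $x$ was studied by Elsner and Hadeler [21], and it equals a robustness measure for sparse uncertainty [22]. The cycle-mean upper bound used in [22] overestimates it by the factor $n$ on a directed cycle. Spreading $x$ uniformly over a best cycle and applying Theorem 5 shows that the maximum always lies between $\Gamma(P)$ and $12\,\Gamma(P)$.

## 4. Conclusions

An eigenvalue problem with large $\kappa$ is componentwise near to a complex matrix with a multiple eigenvalue, with the same linear loss as in Rump's theorem on singularity. As a consequence, disjoint eigenvalue discs and projector enclosures of a circular interval matrix can be computed in polynomial time up to a factor $O(n)$ from the first collision. This order is optimal for methods that return disjoint discs.

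Two questions remain. First, the best constant comparing $w_{12}$ with $s_{12}$ lies between $1/\sin(\pi/n)$ and $1/\sin(\pi/(2n))$, and we do not know its value. Second, our proofs perturb single rows, so they do not exploit the dependencies in a symmetric interval matrix. A corresponding guarantee for symmetric perturbations would need a different argument.
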